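# Sharp Limits on Detecting Coefficient Changes from Pooled Streams of Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When survival data arrive in blocks, proportional hazards (PH) can appear to hold in every block and in every cumulative dataset although the regression coefficients change along the stream. We ask how large a change pooling can hide. Suppose $N$ subjects arrive in $K$ equal blocks, each following a Cox model with its own bounded coefficient and unrestricted baseline hazard. Assume bounded continuous covariates, a known covariate and censoring distribution common to all blocks, a non-negligible event probability, and a null coefficient bounded away from zero. We show that the smallest coefficient dispersion detectable uniformly by a test that ignores block labels is of order $\max(N^{-1/4},K^{5/2}N^{-3/2})$. Hence all changes of fixed size can be detected from pooled data exactly when $K=o(N^{3/5})$. The lower bound comes from explicit streams whose coefficient changes once, the change being hidden in each cumulative dataset. For a scalar covariate we also determine when the hiding can be exact. Five covariate values rule it out for the entire dataset, three rule it out if every cumulative dataset satisfies PH, and neither number can be lowered.

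## 1 Introduction

Registries and other continuing data sources deliver survival data in blocks. The usual way to check the Cox model (Cox, 1972) for such data is to pool the blocks and apply a test such as that of Grambsch and Therneau (1994). Xue, Wang, Yan and Schifano (2020) introduced an online version that keeps the blocks separate, and their analysis of lymphoma patients produced a curious pattern. PH appeared acceptable in the individual blocks and in the cumulative datasets, yet the online test rejected. They traced this to a drifting coefficient whose changes cancelled on pooling, and suggested partitioning data to look for masked violations.

This raises a question that their article leaves untouched. Is such masking a weakness of one statistic, or has pooling destroyed the evidence? A mixture of different Cox models is ordinarily not a Cox model, so a better pooled test might be expected to find the change.

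Earlier work does not settle the matter. Positive stable frailty preserves PH after mixing (Hougaard, 1986), and a Weibull law is a scale mixture of Weibull laws of larger shape (Jewell, 1982). Both facts need infinitely many components. Identification results such as that of Elbers and Ridder (1982) assume that the components share a coefficient and a baseline shape. Work on finite mixtures of Cox models concentrates on estimating a small number of classes (Eng and Hanlon, 2014; Pei, Peng and Xu, 2024; Lou et al., 2026). For parametric mixtures with boundedly many components, the rate $N^{-1/4}$ goes back to Chen (1995). We know of no detection limit that covers a growing number of components with unrestricted baseline hazards.

In this work, we find that limit for bounded continuous covariates, a common known design and a nonzero null coefficient; Section 2 gives the full conditions. With $K$ blocks of size $n$ and $N=nK$, it is

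$$r_{N,K}=\max\{N^{-1/4},\;K^{5/2}N^{-3/2}\}. \tag{1}$$

The classical rate holds for $K\le n$. Beyond that point the baseline hazards can help to conceal the change. Once $K$ is much larger than $n^{3/2}$, the coefficient can double in a small fixed fraction of the blocks with almost no trace in any one cumulative dataset, although two large labelled blocks would reveal it. For a scalar covariate, we also find the number of covariate values needed to exclude exact masking.

Section 2 sets out the model and the testing problem. Section 3 presents the masked stream, a rate-optimal pooled test and the main results. Section 4 relates them to the lymphoma analysis, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Cox Models for Streams of Survival Data

### 2.1 Notation and Preliminaries

There are $K\ge2$ blocks of $n\ge1$ subjects, all independent. A subject has event time $T^*$, censoring time $C\le\tau$ and covariate $X\in\mathbb R^p$, with $T^*$ and $C$ independent given $X$. We observe $X$, $T=\min(T^*,C)$ and $\Delta=I(T^*\le C)$. In block $k$,

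$$S_k(t\mid x)=\Pr(T^*>t\mid X=x)=\exp\{-\Lambda_k(t)e^{\beta_k^\top x}\},\qquad 0\le t\le\tau,$$

where $\Lambda_k$ is continuous and nondecreasing, with $\Lambda_k(0)=0<\Lambda_k(\tau)$. Thus every block satisfies PH exactly. The law of $(X,C)$, called the *design*, is the same in all blocks. Two conditions on it will be used.

- **C1.** $|X|\le1$, and $\Pr(C=\tau\mid X)$ is bounded away from zero.
- **C2.** $X$ has a density $f$ that is bounded away from zero on some ball.

Let $P_k$ be the law of one observation from block $k$. *Pool $k$* consists of the first $k$ blocks, and we write $\bar P_k=k^{-1}\sum_{j\le k}P_j$ and $\bar S_k=k^{-1}\sum_{j\le k}S_j$. The size of the coefficient change is measured by

$$\delta^2=\frac1K\sum_{k=1}^K|\beta_k-\bar\beta|^2,\qquad \bar\beta=\frac1K\sum_{k=1}^K\beta_k .$$

### 2.2 Tests Based on Pooled Data

A *pooled test* at accumulation point $k$ is a symmetric function of the $nk$ observations in pool $k$. The Grambsch–Therneau test on cumulative data is one example. The rejection probability of any such test is determined by $\mathbb P_k$, the law of these observations listed in random order.

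Fix $B\ge2$ and $0<\kappa\le1/4$. The hypotheses are:

- $H_0$: all blocks have the same $(\beta,\Lambda)$, with $1/B\le|\beta|\le B$.
- $H_1(\rho)$: $\max_k|\beta_k|\le B$, $\;1-E\bar S_K(\tau\mid X)\ge\kappa$, and $\delta\ge\rho$.

The condition involving $\kappa$ excludes streams with almost no events. Tests may depend on $n$, $K$, $B$, $\kappa$ and the design.

## 3 Masking by Pooling and its Limits

### 3.1 A Stream That Hides a Doubled Coefficient

Rescale time so that $\tau=2$, fix a unit vector $\beta$, and put $s=te^{\beta^\top x}$. Let $V>0$ be such that $V^4$ has density $(4\sqrt\pi)^{-1}w^{-5/2}e^{-1/(4w)}$. Then

$$E\exp(-V^4s^2)=(1+s)e^{-s},\qquad \Pr(V>v)\le v^{-6}. \tag{2}$$

The identity follows by differentiating, at $a=1$, the Lévy formula

$$a^{-1}e^{-as}=\int_0^\infty e^{-ws^2}(2\sqrt\pi)^{-1}w^{-3/2}e^{-a^2/(4w)}\,dw .$$

Take an integer $1\le M\le K/2$, and set $K_0=K-M$ and $\gamma(y)=K_0/(K_0+y)$. By (2) and differentiation in $m$,

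$$(K_0+m)e^{-\gamma(m)s}=K_0e^{-s}+\int_0^mE\exp\{-\gamma(y)^2V^4s^2\}\,dy. \tag{3}$$

Since $s^2=t^2e^{2\beta^\top x}$, the last term mixes Cox models with coefficient $2\beta$. The left side is a multiple of a Cox survival function with coefficient $\beta$, for every $m$.

We must replace the integral by finitely many blocks, accurately for all $m$ at once. Let $y_1,y_2,\ldots=\frac12,\frac14,\frac34,\frac18,\ldots$ be the van der Corput sequence, obtained by reflecting the binary digits of $j$ about the binary point. Define $v_j$ by $\Pr(V>v_j)=y_j$, and set

$$(\beta_k,\Lambda_k(t))=\begin{cases}(\beta,\;t),&k\le K_0,\\ (2\beta,\;\gamma(j)^2v_j^4t^2),&k=K_0+j,\quad 1\le j\le M.\end{cases} \tag{4}$$

**Theorem 3.1.** *Assume C1 and consider the stream (4). Let $P_k^\circ$ be the Cox law with coefficient $\beta$ and cumulative baseline hazard $\min(1,K_0/k)\,t$. There is an absolute constant $c$ such that, for every $k\le K$,*

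$$\mathrm{TV}\{\mathbb P_k,(P_k^\circ)^{\otimes nk}\}\le c\left\{\left(\frac{NM^{1/3}}{K^2}\right)^{1/2}+\left(\frac MK\right)^{1/2}\right\}.$$

Appendix A contains the proof. If $M=\lfloor\eta K\rfloor$ and $n=o(K^{2/3})$, the bound is $c\sqrt\eta+o(1)$. For small $\eta$, each pool then looks like a homogeneous Cox sample with the *original* coefficient. By contrast, blocks $1$ and $K_0+1$ are ordinary exponential and Weibull regression samples, and under C2 separate fits to them distinguish $\beta$ from $2\beta$ as $n\to\infty$.

### 3.2 A Test Statistic for the Entire Dataset

Assume C1 and C2. Choose an integer $J$ with $2^J\ge4B^2$. Choose $x_0$ and $\omega>0$ so that the cubes

$$Q_\nu=x_0+\omega\nu+[0,\omega)^p,\qquad \nu\in\{0,1,\ldots\}^p,\quad \textstyle\sum_i\nu_i\le2J+2,$$

lie in the ball of C2. Let $\boldsymbol\sigma(x)$ be the vector whose coordinate $0$ equals $1$ and whose other coordinates are $\sigma_\nu(x)=I(x\in Q_\nu)/f(x)$. Define

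$$F(b,u)=E\big[\boldsymbol\sigma(X)\{1-\exp(-ue^{b^\top X})\}\big],\qquad \bar F(t)=\frac1K\sum_{k=1}^KF\{\beta_k,\Lambda_k(t)\}.$$

The coordinate $\bar F_0(t)$ is the pooled probability of an event by time $t$. Under $H_0$, the curve $\bar F$ stays in the set

$$\mathcal M=\{F(\beta,u):1/B\le|\beta|\le B,\ u\ge0\}.$$

With $\Gamma(t\mid x)=\Pr(C\ge t\mid X=x)$, inverse probability weighting gives the unbiased estimator

$$\widehat F(t)=\frac1N\sum_{i=1}^N\frac{\Delta_iI(T_i\le t)}{\Gamma(T_i\mid X_i)}\,\boldsymbol\sigma(X_i).$$

For $a>0$, our statistic is

$$R(a)=\sqrt{N/a}\;\sup\big\{\operatorname{dist}(\widehat F(t),\mathcal M):t\le\tau,\ \widehat F_0(t)\le2a\big\}. \tag{5}$$

It uses only the earliest events. We take $a$ of order $\min(1,N/K^2)$, so the time window shrinks when there are many blocks.

### 3.3 Detection Boundary

**Theorem 3.2.** *Assume C1 and C2, and let $0<\alpha<1$. There are constants $c_1,c_2>0$, depending only on $\alpha$, $B$, $\kappa$ and the design, such that the following hold for all $n\ge1$ and $K\ge2$.*

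*(a) Some pooled test at $k=K$ has level $\alpha$ under $H_0$ and power at least $1-\alpha$ throughout $H_1(c_2r_{N,K})$. When this alternative is nonempty, the test can be based on (5).*

*(b) There is a stream in $H_1\{c_1\min(r_{N,K},1)\}$, whose coefficient changes only once, such that each $\mathbb P_k$ is within total variation $\alpha$ of an independent sample from a Cox law in $H_0$. At any accumulation point, every pooled test of level $\alpha$ therefore has power at most $2\alpha$.*

*(c) Fix $A\ge1$, and restrict $H_1$ to streams with $\max_k\Lambda_k(t)\le AK^{-1}\sum_k\Lambda_k(t)$ for all $t$. Then (a) and (b) hold with $N^{-1/4}$ in place of $r_{N,K}$, the constants depending also on $A$.*

Appendix B contains the proof. In particular, as $N\to\infty$, pooled tests can be uniformly consistent against $H_1(\rho)$ for every fixed $\rho>0$ if and only if $K=o(N^{3/5})$, or equivalently $K=o(n^{3/2})$. Part (c) shows that the second term in (1) is due entirely to disparate baseline hazards.

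The exponents have an informal explanation. When the pooled cumulative hazard is $\epsilon$, masking requires a fraction of about $\epsilon^3$ of the $M$ changed blocks to have already accumulated hazard of order one. This becomes impossible below $\epsilon\approx M^{-1/3}$. The resulting error is the mass $1/K$ of one block, within an event of probability $M^{-1/3}$. It is visible when $NM^{1/3}/K^2$ is large, and putting $M\approx K\delta^2$ gives $\delta\approx K^{5/2}N^{-3/2}$.

Part (b) concerns one pool at a time. A procedure that compares pools at different accumulation points is using block labels and is not covered.

### 3.4 Exact Masking with Discrete Covariates

A covariate with few values permits masking that no sample size can overcome. Let $p=1$, and let $\mathcal X$ be the support of $X$. Say that pool $k$ *is Cox* if $\bar S_k(t\mid x)=\exp\{-\Lambda(t)e^{\beta x}\}$ on $[0,\tau]\times\mathcal X$ for some real $\beta$ and some $\Lambda$. Conditions C1 and C2 and the bounds on the coefficients are not needed here.

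**Theorem 3.3.**

*(a) If $|\mathcal X|\ge5$ and pool $K$ is Cox, then $\beta_1=\cdots=\beta_K$. If $|\mathcal X|\le4$, then for every $K\ge4$ there is a stream with unequal coefficients whose pool $K$ is Cox.*

*(b) If $|\mathcal X|\ge3$ and every pool is Cox, then $\beta_1=\cdots=\beta_K$. If $|\mathcal X|=2$, then every sequence $\beta_1,\ldots,\beta_K$ occurs in some stream for which every pool is Cox.*

Appendix C contains the proof. The examples are built for sufficiently small cumulative hazards, while the impossibility statements have no such restriction. The thresholds five and three do not grow with $K$.

## 4 Relation to the SEER Lymphoma Analysis

The data of Xue et al. (2020) comprise $N=131{,}960$ patients in $K=140$ blocks, so $K<\sqrt N$. In this range the boundary is $N^{-1/4}\approx0.05$, whereas the usual scale for comparing two labelled halves of a stream is $N^{-1/2}\approx0.003$. A drift between these scales can be clear from the blocks and invisible to every pooled test.

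These figures indicate orders of magnitude only. The lymphoma blocks have unequal sizes and censoring rates, and the fitted coefficients are piecewise constant in follow-up time, so our theorems do not apply to those data literally. They do show that the reported pattern need not reflect a poor choice of pooled statistic.

## 5 Discussion

Pooling can destroy evidence of a coefficient change, and (1) measures the loss. The results give a formal reason to retain block labels even when the entire dataset fits in memory. They do not describe the power of the particular online statistic of Xue et al. (2020), which we have not analyzed.

Several restrictions remain. The test (5) uses the known design, and its constants are not tuned for practice. The lower bound continues to hold if the design is unknown or is allowed to vary between blocks, since these changes only enlarge the problem. We have not determined the boundary for null coefficients approaching zero, or for purely discrete covariates with five or more values. Theorem 3.2 does extend to continuous covariates accompanied by discrete ones, as shown at the end of Appendix B.

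## Appendix A: Proof of Theorem 3.1

In the appendices, $c$ denotes a positive constant that may change between appearances, and $\lesssim$ means inequality up to such a constant. In this appendix the constants are absolute.

### A.1 Reduction to single observations

We use the following result of Han and Niles-Weed (2024, Section 1.2). Let $Q_1,\ldots,Q_m$ be laws with average $\bar Q$, and let $\mathbb Q$ be the law of independent draws from them, listed in random order. The matrix with entries $m^{-1}\int dQ_i\,dQ_j/d\bar Q$ has eigenvalues $1=\lambda_1\ge\cdots\ge\lambda_m\ge0$. If $\lambda_2<1$, then

$$1+\chi^2(\mathbb Q\,\|\,\bar Q^{\otimes m})\le\prod_{i\ge2}(1-\lambda_i)^{-1}.$$

Taking the trace gives $\sum_{i\ge2}\lambda_i=m^{-1}\sum_i\chi^2(Q_i\|\bar Q)$. Call this number $\theta$. If $\theta<1$, the product is at most $(1-\theta)^{-1}$. Hence $\mathrm{TV}(\mathbb Q,\bar Q^{\otimes m})\lesssim\sqrt\theta$ in all cases. Combining this with the product formula for $\chi^2$ divergence, we obtain, for any law $P$,

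$$\mathrm{TV}(\mathbb P_k,P^{\otimes nk})\lesssim\{N\chi^2(\bar P_k\|P)\}^{1/2}+\Big\{\frac1k\sum_{j\le k}\chi^2(P_j\|\bar P_k)\Big\}^{1/2}. \tag{6}$$

Censoring is the same random operation in every block, so it suffices to bound the divergences for the uncensored pair $(X,\min(T^*,\tau))$. For $k\le K_0$ there is nothing to prove. Let $k=K_0+m$ with $1\le m\le M$.

### A.2 A discrepancy bound

Put $D_i(y)=\#\{j\le i:y_j<y\}-iy$, and choose $d$ with $M<2^d\le2M$. The points $y_1,\ldots,y_M$ are distinct positive multiples of $2^{-d}$. Hence $|D_i(y)|\le My$ for $i\le M$ and $y\le2^{-d}$.

The indices $j$ for which $y_j$ lies in a given half-open dyadic interval of length $2^{-\ell}$ form a residue class modulo $2^\ell$. The count in that interval therefore differs from $i2^{-\ell}$ by at most one.

For $y>2^{-d}$, split $[0,y)$ into at most $1+\log_2(2^dy)$ dyadic intervals and part of one interval of length $2^{-d}$. This gives $|D_i(y)|\le2+\log_2(2My)$. Combining the two cases,

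$$\max_{i\le M}|D_i(y)|\lesssim\min\{My,(My)^{1/12}\}.$$

The tail bound in (2) and the substitution $w=M^{1/6}x$ now yield

$$\int_0^\infty\max_{i\le M}\big|D_i\{\Pr(V>w)\}\big|\,dw\lesssim M^{1/6}\int_0^\infty\min(x^{-6},x^{-1/2})\,dx\lesssim M^{1/6}. \tag{7}$$

### A.3 The pooled density

Extend the hazards in (4) to all $t\ge0$ by the same formulas. Given $X=x$, work with the variable $s=T^*e^{\beta^\top x}$. Let $f_v(s)=2v^4se^{-v^4s^2}$, let $\|\cdot\|$ be the norm of $L^2(0,\infty)$, and let dots denote derivatives in $v$. Since $f_v(s)=v^2f_1(v^2s)$, a change of variables gives

$$\|f_v\|=v\|f_1\|,\qquad\|\dot f_v\|=\|\dot f_1\|,\qquad\|v\ddot f_v\|=\|\ddot f_1\|, \tag{8}$$

and these norms are finite.

Write $a(y)=\gamma(y)^{1/2}$ and $a_j=a(j)$; these decrease and lie in $[2^{-1/2},1]$. Let $e_k$ be the density of $s$ under $\bar P_k$ minus its density under $P_k^\circ$. By (3),

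$$ke_k=\sum_{j=1}^m\{f_{a_jv_j}-Ef_{a_jV}\}+\sum_{j=1}^m\int_{j-1}^j\{Ef_{a_jV}-Ef_{a(y)V}\}\,dy.$$

By (8), the second sum has norm at most $\|\dot f_1\|\,E(V)\sum_j(a_{j-1}-a_j)\lesssim1$. The first sum equals

$$\int_0^\infty\sum_{j=1}^m\{I(v_j>w)-\Pr(V>w)\}\,a_j\dot f_{a_jw}\,dw.$$

The partial sums of the factors in braces are $D_i\{\Pr(V>w)\}$. By (8), the map $a\mapsto a\dot f_{aw}$ is bounded and Lipschitz in $L^2$ on $[2^{-1/2},1]$, uniformly in $w$. Summation by parts and (7) bound the first sum in norm by $cM^{1/6}$. Since $k\ge K/2$,

$$\|e_k\|\lesssim M^{1/6}/K.$$

Follow-up ends at a value of $s$ no larger than $2e$. On $[0,2e]$, the density and survival function under $P_k^\circ$ are bounded away from zero. The difference between the atoms at the end of follow-up is at most $\sqrt{2e}\,\|e_k\|$. Therefore

$$\chi^2(\bar P_k\|P_k^\circ)\lesssim M^{1/3}/K^2. \tag{9}$$

### A.4 Individual blocks

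We have $\bar P_k\ge(K_0/k)P_1\ge P_1/2$. Each unchanged block thus satisfies $\chi^2(P_1\|\bar P_k)\le k/K_0-1\le2M/K$. For a changed block, (8) and (2) give

$$\chi^2(P_{K_0+j}\|\bar P_k)\le2\int\frac{dP_{K_0+j}^2}{dP_1}\lesssim1+v_j^2\lesssim y_j^{-1/3}.$$

Also,

$$\sum_{j\le M}y_j^{-1/3}\le(2M)^{1/3}\sum_{i\le M}i^{-1/3}\lesssim M.$$

The average in (6) is therefore at most $cM/K$. Together with (9), this proves the theorem. ∎

## Appendix B: Proof of Theorem 3.2

### B.1 A separating linear functional

The key step is to separate a given Cox law from all others with small cumulative hazard by one linear functional. The use of nonnegative polynomials with prescribed double zeros comes from the classical moment problem (Karlin and Studden, 1966). Here the zeros must be placed along $\beta,2\beta,4\beta,\ldots$.

**Lemma B.1.** *Assume C1 and C2. There are $u_0,c>0$, depending only on $B$ and the design, with the following property. For every $1/B\le|\beta|\le B$ and $0\le\epsilon\le u_0$, there is a vector $q$ with $|q|\le1$ such that*

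$$q^\top\{F(b,u)-F(\beta,\epsilon)\}\ge c\{(u-\epsilon)^2(u+\epsilon)+\epsilon^3|b-\beta|^2\} \tag{10}$$

*for all $|b|\le B$ and $0\le u\le u_0$.*

*Proof.* All bounds below are uniform in $\beta$. For $\sigma=\sum_\nu q_\nu\sigma_\nu$, put

$$h(b)=E\{\sigma(X)e^{b^\top X}\},\qquad\phi(b,u)=E\big[\sigma(X)\{1-\exp(-ue^{b^\top X})\}\big].$$

For bounded $q$ and $b$,

$$\phi(b,u)=uh(b)-\tfrac12u^2h(2b)+\tfrac16u^3h(3b)+O(u^4). \tag{11}$$

Let $z(b)=(e^{\omega b_1},\ldots,e^{\omega b_p})$ and $m(b)=\int_{Q_0}e^{b^\top x}dx>0$. Then $h(b)=m(b)\sum_\nu q_\nu z(b)^\nu$. So $h$ can be $m(b)$ times any polynomial in $z(b)$ of degree at most $2J+2$.

*Step 1: choice of $h$.* Define

$$h_1(b)=m(b)\prod_{j=1}^J|z(b)-z(2^j\beta)|^2,\qquad h_0(b)=h_1(b)\,|z(b)-z(\beta)|^2.$$

Take $h=h_0+h_1\,\ell(z)$, where $\ell$ is an affine function to be chosen. Both $h$ and $\nabla h$ vanish at $2\beta,\ldots,2^J\beta$.

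We have $\nabla_b\phi(\beta,u)=ug(u)$, where

$$\big(\partial_u\phi(\beta,u),\,g(u)\big)=\sum_{j\ge1}\frac{(-u)^{j-1}}{(j-1)!}\big(h(j\beta),\nabla h(j\beta)\big). \tag{12}$$

The term $j=2$ vanishes. The term $j=1$ is a linear function of the $p+1$ coefficients of $\ell$. That function has a uniformly bounded inverse, because $h_1(\beta)\ge c$ and $z$ is a diffeomorphism onto its image. The remaining terms are affine in $\ell$, with coefficients $O(u^2)$.

For small $u_0$ we can therefore choose $\ell$, with coefficients $O(\epsilon^2)$, so that

$$\partial_u\phi(\beta,\epsilon)=0,\qquad g(\epsilon)=0.$$

The resulting $q$ is bounded and can be normalized at the end. Write $\psi(b,u)=\phi(b,u)-\phi(\beta,\epsilon)$.

*Step 2: $b$ near $\beta$.* For small $u_0$, (12) gives $\partial_u^2\phi(\beta,u)=uh(3\beta)+O(u^2)\ge cu$. Integrating twice from $\epsilon$,

$$\psi(\beta,u)\ge c(u-\epsilon)^2(u+\epsilon). \tag{13}$$

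Also $g'(u)=O(u)$, so $|g(u)|\lesssim|u^2-\epsilon^2|$.

Fix $r_0>0$ such that $\nabla^2h_0$ is uniformly positive definite on $|b-\beta|\le r_0$. On this ball, $\nabla_b^2\phi=u\{\nabla^2h+O(u)\}\succeq cu\,\mathrm{Id}$ when $u_0$ is small. Taylor's theorem in $b$ gives, for a constant $c'$,

$$\psi(b,u)\ge c(u-\epsilon)^2(u+\epsilon)+cu|b-\beta|^2-c'u|u^2-\epsilon^2||b-\beta|.$$

The subtracted term is at most $\frac c2u|b-\beta|^2+O\{u(u^2-\epsilon^2)^2\}$, and

$$u(u^2-\epsilon^2)^2\le2u_0^2(u-\epsilon)^2(u+\epsilon).$$

It is therefore absorbed by the first two terms when $u_0$ is small. The second term controls $\epsilon^3|b-\beta|^2$ if $u\ge\epsilon/2$, and the first controls it otherwise. This proves (10) on the ball.

*Step 3: $|b-\beta|>r_0$.* Let $2^j\beta$ be a point of $\{\beta,2\beta,\ldots,2^J\beta\}$ nearest to $b$, at distance $\varrho$. Since $|2^J\beta|\ge4B$, we have $j<J$. For small $u_0$ and a constant $c'$,

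$$h(b)\ge c\varrho^2,\qquad |h(2b)|\le c'\varrho^2,\qquad h(3b)\ge c-c'\varrho^2.$$

The first bound holds because $h_1\lesssim h_0$ in this region, so that $h\ge h_0/2$. The second holds because $h$ and $\nabla h$ vanish at $2^{j+1}\beta$. For the third, $3\cdot2^j\beta$ is at distance at least $1/B$ from every zero of $h_0$. Hence $h(3\cdot2^j\beta)$ is bounded away from zero, and $h(3b)\ge h(3\cdot2^j\beta)-O(\varrho)$ gives the claim.

Substituting these bounds in (11) gives $\phi(b,u)\ge cu^3$ for small $u_0$. By (13), $-\phi(\beta,\epsilon)=\psi(\beta,0)\ge c\epsilon^3$. Thus $\psi(b,u)\ge c(u^3+\epsilon^3)$, which implies (10). ∎

### B.2 Separation of the pooled curve

**Lemma B.2.** *There are $a_0\in(0,\kappa]$ and $c_0>0$ such that, for every $a\in(0,a_0]$ and every stream in $H_1(0)$, some time $t_*$ satisfies*

$$\bar F_0(t_*)\le a,\qquad\operatorname{dist}\{\bar F(t_*),\mathcal M\}\ge c_0\min(K^{-1},a^3\delta^2).$$

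*Proof.* For $|b|\le B$,

$$1-\exp(-e^{-B}u)\le F_0(b,u)\le e^Bu.$$

Choose $a_0\le\kappa$ so that $F_0(b,u)\le2a_0$ forces $u\le u_0/2$. Let $t_*$ be the first time at which $\bar F_0=a$ or $\max_k\Lambda_k=u_0$. In the second case, $\bar F_0(t_*)\ge c/K$.

Take any $F(\beta,\epsilon)\in\mathcal M$, and let $D$ be its distance from $\bar F(t_*)$. If $D>\bar F_0(t_*)/2$, then $D\ge a/2$ or $D\ge c/K$. Either bound suffices, since $\delta\le B$.

Otherwise $\bar F_0(t_*)/2\le F_0(\beta,\epsilon)\le2a_0$, so $\epsilon\le u_0/2$. Average (10) over the blocks at time $t_*$. If some $\Lambda_k(t_*)=u_0$, that block alone gives $D\ge c/K$. If none does, then $\bar F_0(t_*)=a$ and $\epsilon\ge e^{-B}a/2$, so

$$D\ge ca^3K^{-1}\sum_k|\beta_k-\beta|^2\ge ca^3\delta^2.\qquad∎$$

### B.3 Proof of (a)

Let $t'$ be the first time at which $\bar F_0=3a$, or $\tau$ if there is none. The summands of $\widehat F$ are bounded and vanish unless an event has occurred. Symmetrize them with independent random signs and condition on the data. The resulting process is a sequence of partial sums ordered by $T_i$, so Doob's inequality gives

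$$E\sup_{t\le t'}|\widehat F(t)-\bar F(t)|^2\lesssim a/N.$$

Choose $L$ so that, for every stream, this supremum is at most $L\sqrt{a/N}$ with probability at least $1-\alpha$. Call that event $\mathcal E$. Set

$$a=\min\{a_0,\,(c_0/3L)^2N/K^2\},$$

and reject when $R(a)>L$. With this choice,

$$c_0/K\ge3L\sqrt{a/N},\qquad a^{-5/2}N^{-1/2}\lesssim r_{N,K}^2.$$

For large $c_2$, the condition $\delta\ge c_2r_{N,K}$ therefore also implies $c_0a^3\delta^2\ge3L\sqrt{a/N}$.

If $H_1(c_2r_{N,K})$ is empty, the test that never rejects suffices. Otherwise $r_{N,K}\le B/c_2$. Since $(aN)^{-1/2}\le a^{-5/2}N^{-1/2}$, enlarging $c_2$ ensures that $L\sqrt{a/N}<a$. Because $\widehat F_0$ is nondecreasing, on $\mathcal E$ the times entering (5) all lie in $[0,t']$ and include every $t$ with $\bar F_0(t)\le a$.

Under $H_0$ we have $\bar F(t)\in\mathcal M$, so $R(a)\le L$ on $\mathcal E$. Under the alternative, Lemma B.2 and the triangle inequality give $R(a)\ge2L$ on $\mathcal E$. ∎

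### B.4 Proof of (b)

Let $\eta\le1/2$ be a small constant depending on $\alpha$, and put

$$M=\big\lfloor\min\{\eta K,(\eta K^2/N)^3\}\big\rfloor.$$

*Case $M\ge1$.* Use the stream (4). Theorem 3.1 bounds each total variation distance by $c\sqrt\eta$. Here $K^2\ge N$, so $r_{N,K}^2=K^5/N^3$, and

$$\delta^2=\frac MK\Big(1-\frac MK\Big)\ge\frac14\min(\eta,\eta^3r_{N,K}^2).$$

*Case $M=0$.* Either $K^2<N/\eta$, or else $\eta K<1$ and $N\le\eta K^2<1/\eta$. In both situations, $\min(r_{N,K},1)\le\eta^{-5/4}N^{-1/4}$.

Keep $\tau=2$ and $|\beta|=1$, and put $\zeta=\eta N^{-1/4}$. Give every block the baseline $\Lambda(t)=t$. Use coefficient $\beta$ in the first $\lceil K/2\rceil$ blocks and $(1+\zeta)\beta$ afterwards. Then $\delta\ge\zeta/3$.

The conditional density of $\min(T^*,\tau)$, including its atom, is bounded away from zero and has two bounded derivatives in the coefficient. Expand it about the average coefficient of pool $k$. The linear terms cancel, so $\bar P_k$ has $\chi^2$ divergence $O(\zeta^4)$ from the Cox law with that average coefficient. Also $\chi^2(P_j\|\bar P_k)=O(\zeta^2)$. By (6), the total variation distance is $O(\sqrt N\zeta^2+\zeta)=O(\eta)$.

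In both cases, at least half the blocks have event probability at least $1-e^{-2/e}>1/2$, and all coefficients have norm in $[1,2]$. The stream thus belongs to the stated alternative, and the comparison laws belong to $H_0$. Taking $\eta$ small completes the proof. ∎

### B.5 Proof of (c)

At the time $t_*$ of Lemma B.2, all $\Lambda_k$ are at most $u_0$, so their average is $O(a_0)$. Under the restriction in (c), $\max_k\Lambda_k(t_*)=O(Aa_0)$, which is less than $u_0$ for small $a_0$. The term $K^{-1}$ then disappears from Lemma B.2, and Section B.3 applies with $a=a_0$. The second stream in Section B.4 has a common baseline and supplies the lower bound for every $n$ and $K$. ∎

### B.6 Additional discrete covariates

Suppose $X=(X',X'')$, where $X''$ takes finitely many values that affinely span its space. Suppose C1 holds, and $X'$ satisfies C2 given each value of $X''$. Split the coefficients in the same way, and require $|\beta'|\ge1/B$ in $H_0$. Theorem 3.2 remains true, as follows.

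Build the coordinates of $\boldsymbol\sigma$ separately in each stratum $X''=x''$. Apply Lemma B.1 there with $u\exp(b''^\top x'')$ and $\epsilon\exp(\beta''^\top x'')$ in place of $u$ and $\epsilon$, reducing $u_0$ as needed, and add the inequalities. The second terms control $\epsilon^3|b'-\beta'|^2$.

If $u\epsilon=0$ or $|\log(u/\epsilon)|>2B+1$, the first terms are at least $c(u+\epsilon)^3$. Otherwise their sum is at least

$$c\epsilon^3\sum_{x''}\{\log(u/\epsilon)+(b''-\beta'')^\top x''\}^2\ge c\epsilon^3\{\log^2(u/\epsilon)+|b''-\beta''|^2\}.$$

Thus (10) holds again, and Sections B.2, B.3 and B.5 are unchanged. For the lower bound, take $\beta''=0$.

## Appendix C: Proof of Theorem 3.3

We use Descartes' rule for exponential sums (Karlin and Studden, 1966). The number of real zeros of a nontrivial sum, counted with multiplicity, is at most the number of sign changes in its coefficients ordered by exponent. In particular, given $m$ distinct points $x_i$, one can prescribe $m-1$ zeros of $h(b)=\sum_i\sigma_ie^{bx_i}$, counted with multiplicity, and $h$ then has no others.

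For such $h$, the function $\phi(b,u)=\sum_i\sigma_i\{1-\exp(-ue^{bx_i})\}$ satisfies (11).

### C.1 Impossibility

Suppose $|\mathcal X|\ge3$ and a finite mixture of Cox models, with weights $w_k>0$, is Cox with parameters $(\beta,\Lambda)$. Writing $u_k=\Lambda_k(t)$ and $\epsilon=\Lambda(t)$, we have, for every choice of $h$,

$$\sum_kw_k\phi(\beta_k,u_k)=\phi(\beta,\epsilon). \tag{14}$$

Using three points, first choose $h\ge0$ with a double zero at $\beta$ and no other zero.

If $\beta=0$, then $\phi(0,u)=0$ for all $u$. Suppose some $\beta_k\ne0$. Just after the first such component begins to accumulate hazard, the left side of (14) is

$$\sum_{\beta_k\ne0}w_ku_k\{h(\beta_k)+o(1)\}>0,$$

a contradiction. So all coefficients are zero.

Now let $\beta\ne0$, and let $t$ decrease to the last zero of $\Lambda$. Then $\epsilon\downarrow0$, and every $u_k=O(\epsilon)$ because $w_k(1-S_k)$ is at most the event probability of the mixture. Equations (11) and (14) give $\sum_kw_ku_kh(\beta_k)=O(\epsilon^2)$. Hence

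$$u_k=O(\epsilon^2)\quad\text{when }\beta_k\ne\beta.$$

The mixture identity at a single point then gives $\sum_{\beta_k=\beta}w_ku_k=\epsilon+O(\epsilon^2)$.

Let $W=\sum_{\beta_k=\beta}w_k$, which is therefore positive, and suppose $W<1$. By Jensen's inequality, for $j=2,3$,

$$d_j:=\sum_{\beta_k=\beta}w_ku_k^j-\epsilon^j\ge\{W^{1-j}-1+o(1)\}\epsilon^j.$$

So $d_j$ is positive and of exact order $\epsilon^j$. For any $h$ with $h(\beta)=0$, (14) becomes

$$\sum_{\beta_k\ne\beta}w_ku_kh(\beta_k)-\tfrac12h(2\beta)d_2+\tfrac16h(3\beta)d_3=O(\epsilon^4). \tag{15}$$

With five points, choose $h\ge0$ with double zeros at $\beta$ and $2\beta$ and no others. The left side of (15) is then at least $c\epsilon^3$, a contradiction. Hence $W=1$, which proves the first assertion of (a).

With three points and only two components, the coefficients are $\beta$ and some $b\ne\beta$. Choose $h$ vanishing exactly at these two values. The left side of (15) has exact order $\epsilon^2$ if $b\ne2\beta$, and exact order $\epsilon^3$ if $b=2\beta$. This is again a contradiction. Pool $k$ is a two-component mixture of pool $k-1$ and block $k$, so induction proves the first assertion of (b).

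### C.2 Examples

*Four values.* By adding points, we may assume $|\mathcal X|=4$. Put $\lambda=K/(K-3)$. Give $K-3$ blocks coefficient $1$ and cumulative baseline hazard $\lambda\epsilon+a_0\epsilon^2$. Give the other three blocks coefficients $(b_1,b_2,b_3)=(\frac12,\frac32,3)$ and cumulative baseline hazards $a_j\epsilon^2$.

We require the pooled survival function to equal $\exp(-\epsilon e^x)$ at the four points. After division by $\epsilon^2$, these equations are analytic in $(\epsilon,a_0,\ldots,a_3)$. At $\epsilon=0$ they read

$$(K-3)a_0e^x+\sum_{j=1}^3a_je^{b_jx}-\tfrac12K(\lambda-1)e^{2x}=0,\qquad x\in\mathcal X.$$

This linear system is nonsingular, by Descartes' rule. Its solution gives a five-term exponential sum with four zeros, so the coefficients alternate in sign along the exponents $\frac12,1,\frac32,2,3$. The coefficient of $e^{2x}$ is negative, and hence $a_1,a_2,a_3>0$.

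The implicit function theorem gives analytic solutions $a_j(\epsilon)$ near zero. All the cumulative baseline hazards are then strictly increasing on some interval $[0,\epsilon_0]$. Setting $\epsilon=\epsilon_0t/\tau$ completes (a).

*Two values.* Start with $\Lambda_1(t)=t$. Suppose that, near $t=0$, pool $k-1$ is Cox with coefficient $b$ and an analytic baseline $v(t)$ with $v'(0)>0$. If $\beta_k=b$, give block $k$ the same law as that pool.

Otherwise, choose $\beta$ strictly between $b$ and $\beta_k$, and consider

$$(k-1)\exp(-ve^{bx})+\exp(-ue^{\beta_kx})=k\exp(-\epsilon e^{\beta x}),\qquad x\in\mathcal X.$$

The Jacobian in $(u,\epsilon)$ at the origin is nonsingular, so these equations define analytic functions $u(v)$ and $\epsilon(v)$ vanishing at zero. Their derivatives there satisfy

$$(k-1)e^{bx}+u'e^{\beta_kx}-k\epsilon'e^{\beta x}=0,\qquad x\in\mathcal X.$$

Descartes' rule forces $u'>0$ and $\epsilon'>0$. Set $\Lambda_k(t)=u\{v(t)\}$. Then pool $k$ is Cox near zero, and its baseline is analytic with positive derivative, so the induction continues.

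After $K$ steps, all baselines are increasing on a common interval. Rescaling that interval to $[0,\tau]$ completes (b). ∎
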